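# Choosing the bias constant in kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel of even order $q$ can be modified so that its $q$th moment is multiplied by any number $m$. We minimize the exact mean integrated squared error over $m$ and the bandwidth together. For Gaussian-based kernels the best $m$ is exactly 1, at every sample size, under a monotonicity condition on the characteristic function of the density. Every square integrable mixture of exponential densities satisfies this condition. If instead the density has $q+1$ square integrable derivatives, the best $m$ is negative in large samples, for any bounded symmetric base kernel with finite moments. We also treat Fourier transforms with power tails and give a cross-validation rule.

*Keywords:* density estimation, higher order kernel, exact mean integrated squared error, dispersive order

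*2020 MSC:* 62G07, 62G20

## 1. Introduction

Given independent observations $X_1,\dots,X_n$ with a square integrable density $f$, and a kernel $L$, put

$$f_h(x,L)=\frac1{nh}\sum_{j=1}^nL\left(\frac{x-X_j}{h}\right),\qquad h>0.$$

Write $\alpha_j(L)=\int t^jL(t)dt$. For a kernel of order $q$ and a smooth density, the leading term of the bias is proportional to $\alpha_q(L)h^q$. [Mynbaev et al., 2014] modify a conventional kernel $K_q$ so that this moment becomes $b_q=m\alpha_q(K_q)$. The variance stays bounded as $m\to0$, which they call a free-lunch effect. Their simulations lead them to $m=0.25$ or $m=0.4$, and they report having found no general rule.

That discussion presumes that the multiplier belongs between 0 and 1. We ask whether it does, when the exact mean integrated squared error (MISE) is minimized over all real $m$ and all $h>0$. For two large classes of densities it does not. For smooth densities and large samples the moment should change sign. For rough densities and Gaussian-based kernels it should be left exactly as it is.

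The second phenomenon can be seen on the Gaussian kernel with $q=2$. The modified kernel has Fourier transform $e^{-\xi^2/2}(1+(1-m)\xi^2/2)$. To first order, changing $m$ from 1 only rescales the kernel. What remains makes the transform fall more steeply, whichever way $m$ moves. If the ideal transform for $f$ falls less steeply than the Gaussian, the change can only do harm. This argument needs no asymptotics.

Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2. Main results

Hierarchies of kernels obtained by polynomial multiplication are described in [Wand & Schucany, 1990, Berlinet, 1993]. The choice of an order was studied asymptotically by [Hall & Marron, 1988], and through exact computations for normal mixtures by [Marron & Wand, 1992, Hansen, 2005]. [Watson & Leadbetter, 1963] found the best kernel when its shape is unrestricted, and [Cline, 1990] obtained precise MISE asymptotics for characteristic functions with regularly varying tails. Closest to our question is [Mynbaev & Martins-Filho, 2017], where letting $b_q$ tend to zero with the bandwidth gives an $L_1$ bias of order $o(h^q)$. We know of no earlier determination of the best $b_q$ or of its sign.

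Throughout, $q\ge2$ is even and $K$ is a bounded symmetric probability density with all moments finite. Let $P_j$ be its orthonormal polynomials with positive leading coefficients. The conventional kernel of order $q$ is $K_q=K\sum_{j<q}P_j(0)P_j$. Its $q$th moment is $-P_q(0)$ divided by the leading coefficient of $P_q$, so it has sign $(-1)^{q/2+1}$. With $\hat L(\xi)=\int e^{i\xi t}L(t)dt$, this gives

$$1-\hat K_q(\xi)=\kappa_q\xi^q+O(\xi^{q+2}),\qquad \kappa_q=|\alpha_q(K_q)|/q!>0. \tag{1}$$

The kernel

$$L_m=mK_q+(1-m)K_{q+2},\qquad m\in\mathbb R,$$

is $K$ times a polynomial of degree at most $q$, and its moments of orders $0,\dots,q$ are $1,0,\dots,0,m\alpha_q(K_q)$. It is therefore the kernel denoted $T_{\boldsymbol a}K$ in [Mynbaev et al., 2014].

Put $\varphi=|\hat f|^2$ and $V(m)=\int L_m^2$. By Plancherel's theorem the MISE of $f_h(\cdot,L_m)$ is

$$M_n(m,h)=\frac1{2\pi}\int\left\{\frac{1-\varphi(\xi)}{n}\hat L_m(h\xi)^2+\varphi(\xi)\big(1-\hat L_m(h\xi)\big)^2\right\}d\xi. \tag{2}$$

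Denote $M_n(m)=\inf_hM_n(m,h)$ and $M_n^*=\inf_mM_n(m)$. For large $n$ the joint infimum is attained (Lemma 1), and $(m_n,h_n)$ stands for any minimizer.

**Theorem 1.** *Let $K$ be the standard normal density.*

*(a) Suppose that*

$$\xi^{2\sqrt{q-1}}\,\frac{\varphi(\xi)}{1-\varphi(\xi)}\quad\text{is nondecreasing on }(0,\infty). \tag{3}$$

*Then for every $n\ge1$, $m\ne1$ and $h>0$ there is $h'>0$ with $M_n(1,h')<M_n(m,h)$.*

*(b) If $q=2$, $f$ is normal and $n\ge2$, then $M_n(m)<M_n(1)$ for all $m\ne1$ sufficiently close to 1.*

**Corollary 1.** *Let $K$ be the standard normal density and $f$ a square integrable mixture of exponential densities. Take any sample size, any bandwidth, and any kernel $L_m\ne K$ of any even order $q$. Then $K$ itself, with a suitable bandwidth, has strictly smaller MISE.*

The next theorem allows a general base kernel. Let $\theta_j=(2\pi)^{-1}\int\xi^{2j}\varphi(\xi)d\xi$, which equals $\int(f^{(j)})^2$ when it is finite. Put

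$$\rho^2=\frac{\theta_{q+1}^2}{\theta_q\theta_{q+2}}\in(0,1)\ \text{ if }\theta_{q+2}<\infty,\qquad \rho=0\ \text{ otherwise}.$$

**Theorem 2.** *Suppose that $\theta_q<\infty$, and let $n\to\infty$.*

*(a) One has $m_n\to0$, $M_n^*/M_n(m)\to0$ for every fixed $m\ne0$, and*

$$M_n^*/M_n(0)\to(1-\rho^2)^{1/(2q+5)}.$$

*(b) If $\theta_{q+1}<\infty$, then $m_n<0$ for all large $n$. More precisely,*

$$m_n\sim-\frac{\kappa_{q+2}\,\theta_{q+1}}{\kappa_q\,\theta_q}\,h_n^2 .$$

*(c) If $\theta_{q+2}<\infty$, then*

$$h_n\sim\left\{\frac{V(0)}{(2q+4)\kappa_{q+2}^2(1-\rho^2)\theta_{q+2}\,n}\right\}^{1/(2q+5)},\qquad M_n^*\sim\frac{2q+5}{2q+4}\,\frac{V(0)}{nh_n}.$$

**Remark 1.** Among densities with $\theta_q<\infty$, tuning $m$ gives a first-order gain over $L_0=K_{q+2}$ exactly when $\theta_{q+2}<\infty$. In case (b) the best kernel has $\hat L_{m_n}(\xi)>1$ for small $\xi\neq0$. It is thus inadmissible in the sense of [Cline, 1988], who showed that admissibility requires $0\le\hat L\le1$. We do not bound the sample size at which $m_n$ becomes negative.

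For the intermediate range of smoothness we return to the normal base kernel. Then $\hat K_q(\xi)=e^{-u}\sum_{j<q/2}u^j/j!$ with $u=\xi^2/2$. Hence $F(x)=1-\hat K_q(e^x)$ is the distribution function of $\log\chi_q$, with density

$$p(x)=\frac{2^{1-q/2}}{\Gamma(q/2)}\exp\left(qx-e^{2x}/2\right).$$

Since $\hat K_{q+2}(e^x)-\hat K_q(e^x)=p(x)/q$, we have

$$1-\hat L_m(e^x)=F(x)-\tau p(x),\qquad \tau=(1-m)/q. \tag{4}$$

This is the Fourier form of a generalized jackknife relation, see [Jones & Foster, 1993]. For $0<s<q$ define

$$\mu=\frac{\int p^2e^xdx}{\int(1-F)^2e^xdx},\qquad \nu=\frac{\int p^2e^{-2sx}dx}{\int F^2e^{-2sx}dx},$$

$$J(\tau)=(1+\tau+\mu\tau^2)^{2s}(1-2s\tau+\nu\tau^2).$$

**Theorem 3.** *Let $K$ be the standard normal density. Suppose that, for some $c_f>0$ and $0<s<q$,*

$$\frac1{2\pi}\int_{|\xi|>t}\varphi(\xi)d\xi\sim c_f\,t^{-2s},\qquad t\to\infty. \tag{5}$$

*(a) The sequence $(1-m_n)/q$ is bounded, its limit points minimize $J$, and $M_n^*/M_n(1)\to(\min J)^{1/(2s+1)}$.*

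*(b) If $2s+1\le2\sqrt{q-1}$, then $m_n=1$ for all large $n$.*

*(c) If $s\ge3\sqrt q$, then $\min J<1$.*

**Remark 2.** Condition (3) is sufficient, and we do not claim that it is necessary. Its exponent has the right order in $q$: by Section 3.1 it cannot be raised to $6\sqrt q+2$.

The best pair depends on $f$, but it can be sought from the data. Let

$$CV(m,h)=\int f_h(x,L_m)^2dx-\frac2{n(n-1)h}\sum_{i\ne j}L_m\left(\frac{X_i-X_j}h\right).$$

This is a strictly convex quadratic in $m$, so only $h$ requires a search. Let $H_n$ consist of those numbers $(\log n)^{-2}(1+1/\log n)^{-j}$, $j=0,1,\dots$, that are at least $1/n$. Let $(\hat m,\hat h)$ minimize $CV$ over $\mathbb R\times H_n$. The last theorem is of the type proved by [Stone, 1984] for the bandwidth alone.

**Theorem 4.** *If $f$ is bounded, then*

$$\int\big(f_{\hat h}(x,L_{\hat m})-f(x)\big)^2dx\Big/\min_{m\in\mathbb R,\,h\in H_n}M_n(m,h)\to1$$

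*in probability. Under the assumptions of Theorem 2(c) or Theorem 3, the denominator is asymptotically equivalent to $M_n^*$.*

## 3. Examples

In this section $K$ is the standard normal density. All numbers are evaluations of closed formulas.

### 3.1. Target densities

The gamma density with shape $a>1/2$ has $\varphi(\xi)=(1+\xi^2)^{-a}$. With $y=\xi^2$,

$$\xi\frac d{d\xi}\log\frac{1-\varphi}{\varphi}=\frac{2ay(1+y)^{a-1}}{(1+y)^a-1}\le2\max(1,a).$$

So (3) holds when $a\le\sqrt{q-1}$. The Laplace density has the same $\varphi$ with $a=2$, and satisfies (3) for $q\ge6$.

The gamma density also satisfies (5) with $s=a-1/2$. Choose $s\in[3\sqrt q,3\sqrt q+1/2]$ with $s\ne q$. Then the monotonicity in (3) holds with exponent $6\sqrt q+2$. Yet $m_n\ne1$ for large $n$, by Theorem 3 if $s<q$ and by Theorem 2 if $s>q$. This proves the assertion in Remark 2.

Now let $f$ have finitely many jumps, at least one, and be absolutely continuous between them with an integrable derivative. Then $\xi\hat f(\xi)$ is a nonzero trigonometric sum plus $o(1)$, so (5) holds with $s=1/2$. By Theorem 3(b), $m_n=1$ for all large $n$, whatever the order $q$.

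### 3.2. Values of the multiplier

For $q=2$ one finds $\mu=3/4$ and $\nu=s(1-s)/(2^{1-s}-1)$, read as $1/\log2$ at $s=1$. For any $q$, the nonzero critical points of $J$ solve

$$(2s+1)\mu\nu\,\tau^2+\{(s+1)\nu-s(4s+1)\mu\}\tau+\nu+2s\mu-s(2s+1)=0.$$

| $s$ | $1/2$ | $1$ | $5/4$ | $3/2$ | $7/4$ |
|---|---|---|---|---|---|
| $\lim m_n$ | 1 | 0.36 | 0.08 | −0.002 | −0.017 |
| $\lim M_n^*/M_n(1)$ | 1 | 0.997 | 0.966 | 0.906 | 0.80 |

Table 1: The best multiplier and its gain for $q=2$ under (5)

Multipliers of the size used by [Mynbaev et al., 2014] appear here near $s=1$, where the gain is small.

For normal $f$ one has $1-\rho^2=2/(2q+3)$. With $q=2$, Theorem 2 gives

$$m_n\sim-\tfrac58\left(\frac{36}{5n}\right)^{2/9},\qquad \frac{M_n^*}{M_n(0)}\to\left(\frac27\right)^{1/9}=0.870.$$

Reversing the sign of the second moment thus saves 13% of the MISE of the fourth order kernel at its best bandwidth. By Theorem 4, cross-validation achieves this saving asymptotically.

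## 4. Proofs

The letter $c$ denotes positive constants that may change from line to line. Put $e_m=1-\hat L_m$ and $\Delta=e_1-e_0$, so that $e_m=e_0+m\Delta$. These functions are bounded and $\Delta\in L_2$. By (1),

$$e_0(\xi)\sim\kappa_{q+2}\xi^{q+2},\qquad\Delta(\xi)\sim\kappa_q\xi^q,\qquad\xi\to0. \tag{6}$$

Write $\langle g_1,g_2\rangle_h=(2\pi)^{-1}\int g_1(h\xi)g_2(h\xi)\varphi(\xi)d\xi$, and let $\|\cdot\|_h$ be the corresponding norm.

**Lemma 1.** *Uniformly in $m$ and $n$,*

$$M_n(m,h)=(1+O(h))\frac{V(m)}{nh}+\|e_m\|_h^2,\qquad V(m)\ge c(1+m^2). \tag{7}$$

*For each $h_0>0$, $\|e_m\|_h$ is bounded away from zero on $m\in\mathbb R$, $h\ge h_0$. The infimum $M_n^*$ is attained for large $n$, and $h_n\to0$.*

*Proof.* The bound on $V$ follows from the linear independence of $K_q$ and $K_{q+2}$. By (2), $M_n=V(m)/(nh)+\|e_m\|_h^2-\|\hat L_m\|_h^2/n$. Since $\|\hat L_m\|_h^2\le c(1+m^2)$, we get (7).

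Suppose that $\|e_{m_j}\|_{h_j}\to0$ with $h_j\ge h_0$. As $\varphi(0)=1$, it follows that $\int_0^\varepsilon e_{m_j}(h_j\xi)^2d\xi\to0$ for all small $\varepsilon>0$. No subsequence of $h_j$ can be bounded, because (6) makes $e_0$ and $\Delta$ linearly independent on every interval $[0,t]$. So $h_j\to\infty$, and $m_j\Delta(h_j\,\cdot)\to-1$ in $L_2[0,\varepsilon]$. Taking squared norms gives $m_j^2h_j^{-1}\int_0^\infty\Delta^2\to\varepsilon$. This cannot hold for two values of $\varepsilon$.

Finally, $M_n^*\le M_n(0,n^{-1/2})\to0$. For large $n$ the minimization can therefore be restricted to $h\le h_0$, with $h_0$ as small as we wish. There (7) makes the sublevel sets of $M_n$ compact. □

The next two lemmas concern the normal base kernel.

**Lemma 2.** *The function $y=p/(F(1-F))$ satisfies $y\ge2\sqrt{q-1}$.*

*Proof.* We have $y(-\infty)=q\ge2\sqrt{q-1}$ and $y(+\infty)=\infty$, so it suffices to consider a local minimum. Put $z=e^{2x}$. Then $(\log y)'=q-z-y(1-2F)$. At a local minimum this vanishes, and

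$$0\le(\log y)''=-2z+2y^2F(1-F)=-2z+\tfrac12\{y^2-(q-z)^2\}.$$

Hence $y^2\ge(q-z)^2+4z=(q-2-z)^2+4(q-1)$. □

Let $W>0$ be continuous, with $W(x)\le c(e^x+e^{-2sx})$ for some $s\in(0,q)$. Let $F^*:\mathbb R\to[0,1]$ be continuous, with $\int(F-F^*)^2W<\infty$. Define

$$R(\tau,\sigma)=\int\{F(x+\sigma)-\tau p(x+\sigma)-F^*(x)\}^2W(x)dx,$$

$$g(\sigma)=R(0,\sigma),\qquad Q(\sigma)=\int p(x+\sigma)^2W(x)dx.$$

The functions $p$ and $p'$ are $O(e^{qx})$ at $-\infty$ and decay faster than exponentially at $+\infty$. We may therefore differentiate $g$ twice under the integral sign. Expanding the square and using Taylor's formula,

$$R(\tau,\sigma)=g(\sigma)-\tau g'(\sigma)+\tau^2Q(\sigma)=g(\sigma-\tau)+\tau^2\{Q(\sigma)-\tfrac12g''(\tilde\sigma)\}, \tag{8}$$

where $\tilde\sigma$ lies between $\sigma-\tau$ and $\sigma$.

The following lemma uses the single crossing technique of [Karlin, 1968]. Monotonicity of its function $\eta$ corresponds to the dispersive order, see [Shaked, 1982].

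**Lemma 3.** *Suppose that $0<F^*<1$, and put $\eta(x)=F^{-1}(F^*(x))-x$.*

*(i) If $\eta$ is nonincreasing and $\tau\ne0$, then for every $\sigma$ there is $\delta$ with $R(0,\delta)<R(\tau,\sigma)$.*

*(ii) Let $g'(\sigma)=0$ and let $\eta$ be nonconstant. Then $g''(\sigma)<2Q(\sigma)$ if $\eta$ is nonincreasing, and $g''(\sigma)>2Q(\sigma)$ if $\eta$ is nondecreasing.*

*(iii) If $\log\{F^*/(1-F^*)\}-2\sqrt{q-1}\,x$ is nonincreasing, then so is $\eta$.*

*Proof.* (i) Put $G(x)=F(x+\sigma)-\tau p(x+\sigma)$. For any real $\delta$,

$$\frac{G(x)-F(x+\delta)}{p(x+\sigma)}=-\tau-\int_0^{\delta-\sigma}\frac{p(x+\sigma+t)}{p(x+\sigma)}dt. \tag{9}$$

As $p$ is strictly log-concave, the integrand strictly decreases in $x$ for $t>0$ and strictly increases for $t<0$. So (9) is strictly increasing in $x$ when $\delta\ne\sigma$. When $\delta=\sigma$ it equals $-\tau\neq0$. In particular, $G$ is not a translate of $F$.

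Put $\gamma(x)=F^{-1}(G(x))-x$, taking $\gamma=-\infty$ where $G\le0$ and $\gamma=+\infty$ where $G\ge1$. The inequality $\gamma(x)>\delta$ holds exactly when (9) is positive. Hence $\gamma$ is nondecreasing.

Let $I_x$ be the closed interval of the extended line with endpoints $\gamma(x)$ and $\eta(x)$. For $x<x'$, the interval $I_{x'}$ cannot lie strictly above $I_x$, because $\eta(x')\le\eta(x)$. It cannot lie strictly below, because $\gamma(x')\ge\gamma(x)$. The intervals thus meet pairwise, so they have a common point $\delta$. This point is finite, since $G$ takes values in $(0,1)$ somewhere and $I_x$ is bounded there.

It follows that $F(x+\delta)$ lies between $G(x)$ and $F^*(x)$ for every $x$. Therefore $|F(x+\delta)-F^*(x)|\le|G(x)-F^*(x)|$. The inequality is strict on the nonempty open set where $G(x)\ne F(x+\delta)$. Integration proves (i).

(ii) Put $d(x)=F(x+\sigma)-F^*(x)$, which has the sign of $\sigma-\eta(x)$ and is not identically zero. Since $g'(\sigma)=2\int d(x)p(x+\sigma)W(x)dx=0$, the function $d$ takes both signs. By the monotonicity of $\eta$, there is $x_0$ with $d\le0$ on one side of $x_0$ and $d\ge0$ on the other. With $\ell=p'/p$,

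$$g''(\sigma)-2Q(\sigma)=2\int d(x)\{\ell(x+\sigma)-\ell(x_0+\sigma)\}p(x+\sigma)W(x)dx.$$

The function $\ell$ is strictly decreasing. So the integral is negative if $d$ passes from negative to positive values, and positive in the opposite case.

(iii) Let $\Lambda=\log\{F/(1-F)\}$. By Lemma 2, $\Lambda'\ge2\sqrt{q-1}$. If $x<x'$ and $\eta(x')>\eta(x)$, then

$$\Lambda(x'+\eta(x'))-\Lambda(x+\eta(x))>2\sqrt{q-1}\,(x'-x).$$

This contradicts the hypothesis, since $\Lambda(x+\eta(x))=\log\{F^*(x)/(1-F^*(x))\}$. □

**Proof of Theorem 1.** Put $\omega=\varphi+(1-\varphi)/n$. Following [Watson & Leadbetter, 1963], complete the square in (2). By (4), $M_n(m,e^\sigma)$ equals $R(\tau,\sigma)$ plus a term free of $m$ and $\sigma$, where

$$W(x)=\frac{e^x\omega(e^x)}\pi,\qquad 1-F^*(x)=\frac{\varphi(e^x)}{\omega(e^x)}. \tag{10}$$

(a) Since $f$ is a density, $\varphi(\xi)<1$ for $\xi\ne0$. Also $\varphi>0$ near zero, so (3) gives $\varphi>0$ everywhere. Thus $0<F^*<1$, and

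$$\frac{F^*(x)}{1-F^*(x)}=\frac{1-\varphi(e^x)}{n\varphi(e^x)}.$$

Condition (3) is now the hypothesis of Lemma 3(iii), whatever $n$ is. Lemma 3(i) completes the proof.

(b) We may assume unit variance, so that $\varphi(e^x)=e^{-z}$ with $z=e^{2x}$. For $q=2$ we have $F(x)=1-e^{-z/2}$, whence

$$e^{2\eta(x)}=\frac2z\log\left(1+\frac{e^z-1}n\right).$$

For $n\ge2$ the logarithm is strictly convex in $z$ and vanishes at zero. So $\eta$ is strictly increasing.

The function $M_n(1,h)$ tends to infinity as $h\to0$. As $h\to\infty$ it approaches its limit from below, because

$$2\sqrt\pi\,M_n(1,h)=1+\frac1{nh}+\frac{1-1/n}{\sqrt{1+h^2}}-\frac{2\sqrt2}{\sqrt{2+h^2}}.$$

Hence $g$ attains its minimum at some $\sigma_0$. By Lemma 3(ii), $g''(\sigma_0)>2Q(\sigma_0)$. Then (8) gives $R(\tau,\sigma_0+\tau)<g(\sigma_0)$ for small $\tau\ne0$. □

**Proof of Corollary 1.** Let $f(x)=\int\lambda e^{-\lambda x}\Pi_0(d\lambda)$ for $x>0$. The density of $X_1-X_2$ is

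$$\iint\frac{\lambda\lambda'}{\lambda+\lambda'}e^{-\lambda|x|}\,\Pi_0(d\lambda')\Pi_0(d\lambda),$$

a mixture of Laplace densities. So $\varphi(\xi)=\int\lambda^2(\lambda^2+\xi^2)^{-1}\Pi(d\lambda)$ for a probability measure $\Pi$.

Consequently $\xi^2\varphi/(1-\varphi)$ is the mean of $\lambda^2$ under the law proportional to $(\lambda^2+\xi^2)^{-1}\Pi(d\lambda)$. These laws increase with $\xi$ in likelihood ratio, so the mean is nondecreasing. Thus (3) holds for every $q\geq2$.

By Theorem 1(a), $K_q$ beats each $L_m$ with $m\ne1$. Since $K_q$ is the kernel $L_0$ of the family of order $q-2$, we can descend in the same way to $K_2=K$. □

**Proof of Theorem 2. Step 1.** Put $B(h)=\|e_0\|_h^2$, $C(h)=\langle e_0,\Delta\rangle_h$ and $D(h)=\|\Delta\|_h^2$. Then

$$\|e_m\|_h^2=\left(1-\frac{C^2}{BD}\right)B+D\left(m+\frac CD\right)^2. \tag{11}$$

We have $|\Delta(\xi)|\le c|\xi|^q$ and $|e_0(\xi)|\le c\min(1,|\xi|^{q+2})$. By (6) and dominated convergence, as $h\to0$,

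$$D\sim\kappa_q^2\theta_qh^{2q},\qquad B=o(h^{2q}),\qquad |C/D|\le\sqrt{B/D}\to0.$$

In the same way, if $\theta_{q+1}<\infty$, then

$$C\sim\kappa_q\kappa_{q+2}\theta_{q+1}h^{2q+2},\qquad B=o(h^{2q+2}). \tag{12}$$

If $\theta_{q+2}<\infty$, then $B\sim\kappa_{q+2}^2\theta_{q+2}h^{2q+4}$.

We claim that $C^2/(BD)\to\rho^2$. This is clear when $\theta_{q+2}<\infty$. Otherwise $B/h^{2q+4}\to\infty$ by Fatou's lemma. Split the integral defining $C$ at $|\xi|=T$ and apply the Cauchy–Schwarz inequality to the outer part. This gives

$$|C|\le c_Th^{2q+2}+c\,h^q\sqrt B\left(\int_{|\xi|>T}\xi^{2q}\varphi\,d\xi\right)^{1/2}.$$

Divide by $\sqrt{BD}$, let $h\to0$, and then let $T\to\infty$. The limit is zero, as claimed.

**Step 2.** Since $B=o(h^{2q})$, we have $M_n^*\le M_n(0)=o(n^{-2q/(2q+1)})$. On the other hand, for $|m|\ge\varepsilon$ and small $h$, (7) and (11) give

$$M_n(m,h)\ge c\{1/(nh)+h^{2q}\}\ge c\,n^{-2q/(2q+1)}.$$

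Together with Lemma 1, this shows that $m_n\to0$ and that $M_n^*/M_n(m)\to0$ for fixed $m\ne0$.

For $t>0$ put $N_n(t)=\inf_h\{V(0)/(nh)+tB(h)\}$. By Lemma 1, bandwidths that nearly attain this infimum tend to zero. So $M_n(0)\sim N_n(1)$.

Evaluating (7) and (11) at $(m_n,h_n)$ gives $M_n^*\ge(1-o(1))N_n(1-\rho^2)$. The choice $m=-C/D$ gives the matching upper bound. If $\rho=0$, this proves (a). If $\theta_{q+2}<\infty$, insert $B\sim\kappa_{q+2}^2\theta_{q+2}h^{2q+4}$ and minimize over $h$. This yields (c) and the rest of (a).

**Step 3.** Let $\theta_{q+1}<\infty$. The inequality $M_n(m_n,h_n)\le M_n(0,2h_n)$ implies

$$(1-o(1))\frac{V(0)}{nh_n}\le\frac{V(0)}{2nh_n}+B(2h_n).$$

By (12), $1/(nh_n)=o(h_n^{2q+2})$. The equation $\partial M_n/\partial m=0$ at $(m_n,h_n)$ therefore reads

$$C(h_n)+m_nD(h_n)=O\left(\frac1{nh_n}\right)=o(h_n^{2q+2}).$$

Substituting the asymptotics of $C$ and $D$ proves (b). □

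**Proof of Theorem 3. Step 1.** Denote the left side of (5) by $T(t)$. Then $T(t)\le ct^{-2s}$ for all $t>0$. Let $\psi$ be smooth and even, with $\psi(0)=0$ and $|\psi'(t)|\le ct^{2q-1}e^{-t^2/4}$ for $t>0$. By Fubini's theorem and dominated convergence, as $h\to0$,

$$\frac1{2\pi}\int\psi(h\xi)\varphi\,d\xi=\int_0^\infty\psi'(t)T(t/h)dt=h^{2s}\left\{2sc_f\int\psi(e^x)e^{-2sx}dx+o(1)\right\}. \tag{13}$$

Define $\bar h_n$ and $\varepsilon_n$ by $\varepsilon_n=1/(\pi n\bar h_n)=2sc_f\bar h_n^{2s}$, and write $h=\bar h_ne^\sigma$. Apply (13) to the three coefficients of the quadratic $e_m^2$, and use (7). With $G$ as in Lemma 3,

$$M_n(m,h)=(1+o(1))\,\varepsilon_nS(\tau,\sigma),\qquad S(\tau,\sigma)=\int\{(1-G)^2e^x+G^2e^{-2sx}\}dx.$$

The $o(1)$ term tends to zero with $h$, uniformly in $m$ and $n$, because the limiting quadratics in $m$ are bounded below by $c(1+m^2)$.

Integration by parts shows that

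$$S(\tau,\sigma)=c_1e^{-\sigma}(1+\tau+\mu\tau^2)+c_2e^{2s\sigma}(1-2s\tau+\nu\tau^2)$$

with $c_1,c_2>0$. This function tends to infinity as $|\tau|+|\sigma|\to\infty$. Its minimum over $\sigma$ is a constant multiple of $J(\tau)^{1/(2s+1)}$. By Lemma 1, the minimizers $(\tau_n,\sigma_n)$ of $M_n$ approach the set of minimizers of $S$. This proves (a).

**Step 2.** Up to an additive constant, $S$ is the function $R$ for

$$W=e^x+e^{-2sx},\qquad F^*=e^x/W.$$

Here $\log\{F^*/(1-F^*)\}=(2s+1)x$. Under the hypothesis of (b), Lemma 3(iii) shows that $\eta$ is nonincreasing. It is nonconstant because $F$ is not logistic. By Lemma 3(i) and (ii), $S$ has a unique minimizer $(0,\sigma_0)$, and $g''(\sigma_0)<2Q(\sigma_0)$.

By (10), identity (8) also applies to $M_n(m,\bar h_ne^\sigma)/\varepsilon_n$, with functions that we call $g_n$ and $Q_n$. Use (13) with $\psi(e^x)=(F^2)''(x)$ and with $\psi(e^x)=p(x)^2$. The term $\|\hat L_m\|_h^2/n$ contributes only $O(1/(n\varepsilon_n))=o(1)$ to $g_n''$ and $Q_n$. Hence $g_n''\to g''$ and $Q_n\to Q$ locally uniformly.

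Since $(\tau_n,\sigma_n)\to(0,\sigma_0)$, the expression in braces in (8) is positive at $(\tau_n,\sigma_n)$ for large $n$. If $\tau_n\ne0$, the point $(0,\sigma_n-\tau_n)$ would then have smaller MISE than the minimizer. This proves (b).

**Step 3.** We have $\log J(\tau)=(\nu+2s\mu-2s^2-s)\tau^2+O(\tau^3)$. It suffices to show that $\nu+2s\mu<2s^2$.

Stirling's inequality gives $\max p\le\sqrt{q/\pi}$. The survival function $k=\hat K_q$ of $\chi_q$ is log-concave on $[0,\infty)$, so $k(\xi)^2\ge k(2\xi)$. Since $\int pe^xdx=\int_0^\infty k$,

$$\mu\le\max p\,\int_0^\infty k\Big/\int_0^\infty k^2\le2\sqrt{q/\pi}.$$

Next put $v=p/F$, and let $E_s$ denote the mean under the density proportional to $F^2e^{-2sx}$. Integration by parts gives $E_sv=s$ and $E_s(-v')=2(\nu-s^2)$.

Let $Y$ have density $p$, and recall that $\ell=p'/p=q-e^{2x}$. Then $v(x)=E(\ell(Y)\mid Y\le x)$, and

$$v'(x)=E(\ell'(Y)\mid Y\le x)+\operatorname{var}(\ell(Y)\mid Y\le x)\ge-2Ee^{2Y}=-2q.$$

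Thus $\nu\le s^2+q$. For $s\ge3\sqrt q$ we obtain

$$\nu+2s\mu\le s^2\left(1+\frac19+\frac4{3\sqrt\pi}\right)<2s^2.\qquad\square$$

**Proof of Theorem 4.** Write $L^h=h^{-1}L_m(\cdot/h)$ and $d=L^h*f-f$, and let $ISE$ be the integrated squared error of $f_h(\cdot,L_m)$. Put $Z(\psi)=n^{-1}\sum\psi(X_i)-E\psi(X_1)$. For even $\psi$, let $U(\psi)$ be the degenerate part of the $U$-statistic with kernel $\psi(x-y)$. Hoeffding's decomposition gives

$$CV-ISE+\int f^2+2Z(f)=-2Z(d)-2U(L^h),$$

$$ISE-M_n=2Z(L^h*d)+\frac{n-1}nU(L^h*L^h)-\frac2nZ(L^h*L^h*f).$$

Since $f$ is bounded, $EZ(\psi)^2\le c\|\psi\|_2^2/n$ and $EU(\psi)^2\le c\|\psi\|_2^2/n^2$. By (7), for small $h$,

$$M_n\ge\frac{c(1+m^2)}{nh},\qquad M_n\ge\frac{c(1+|m|)\|d\|_2}{\sqrt{nh}}.$$

We bound the terms on the right of the two decompositions, for fixed $h$ and uniformly in $m$. The last one is at most $c(1+m^2)/n\le chM_n$ in absolute value. The two $U$-terms are polynomials in $m$ of degree at most two, whose coefficients have second moments $O(1/(n^2h))$.

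As $m$ varies, $d$ stays in a space of dimension at most two. Expand $d$ in an orthonormal basis of that space, and expand $L^h$ in powers of $m$. This gives

$$|Z(d)|+|Z(L^h*d)|\le(1+|m|)\|d\|_2Y_h,$$

where $Y_h$ does not depend on $m$ and $EY_h^2\le c/n$.

Hence each term $A$ on the right of the two decompositions satisfies $E\sup_m(A/M_n)^2\le ch$. Since $\sum_{h\in H_n}h\to0$, all the ratios $A/M_n$ tend to zero in probability, uniformly on $\mathbb R\times H_n$. The quantity $\int f^2+2Z(f)$ does not depend on $(m,h)$, so the first assertion follows.

In Theorems 2(c) and 3, $h_n$ is of exact order $n^{-a}$ for some $a\in(0,1)$. So $H_n$ contains a point equal to $h_n(1+o(1))$. The expansions in the proofs of those theorems show that the minimum over $m$ at this point is $M_n^*(1+o(1))$. □

## References

Berlinet, A., 1993. Hierarchies of higher order kernels. Probab. Theory Related Fields 94, 489–504.

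Cline, D. B. H., 1988. Admissible kernel estimators of a multivariate density. Ann. Statist. 16, 1421–1427.

Cline, D. B. H., 1990. Optimal kernel estimation of densities. Ann. Inst. Statist. Math. 42, 287–303.

Hall, P., Marron, J. S., 1988. Choice of kernel order in density estimation. Ann. Statist. 16, 161–173.

Hansen, B. E., 2005. Exact mean integrated squared error of higher order kernel estimators. Econometric Theory 21, 1031–1057.

Jones, M. C., Foster, P. J., 1993. Generalized jackknifing and higher order kernels. J. Nonparametr. Statist. 3, 81–94.

Karlin, S., 1968. Total Positivity, Vol. I. Stanford University Press, Stanford.

Marron, J. S., Wand, M. P., 1992. Exact mean integrated squared error. Ann. Statist. 20, 712–736.

Mynbaev, K., Martins-Filho, C., 2017. Reducing bias in nonparametric density estimation via bandwidth dependent kernels: $L_1$ view. Statist. Probab. Lett. 123, 17–22.

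Mynbaev, K. T., Nadarajah, S., Withers, C. S., Aipenova, A. S., 2014. Improving bias in kernel density estimation. Statist. Probab. Lett. 94, 106–112.

Shaked, M., 1982. Dispersive ordering of distributions. J. Appl. Probab. 19, 310–320.

Stone, C. J., 1984. An asymptotically optimal window selection rule for kernel density estimates. Ann. Statist. 12, 1285–1297.

Wand, M. P., Schucany, W. R., 1990. Gaussian-based kernels. Canad. J. Statist. 18, 197–204.

Watson, G. S., Leadbetter, M. R., 1963. On the estimation of the probability density, I. Ann. Math. Statist. 34, 480–491.
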